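# Tight Bounds on the Consensus Time of Asynchronous Cellular Learning Automata with Locally Comparable Activation Probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how much the choice of activation probabilities can speed up an asynchronous cellular learning automaton. We consider two-action $L_{R-I}$ automata that share a learning parameter, start unbiased, and are rewarded for agreeing with their neighbors. The cells form a connected graph of bounded degree and diameter $D$. If the activation probabilities of neighboring cells differ by at most a sufficiently large fixed factor, the least number of steps in which consensus can be reached with probability $1/2$ is $\exp\Theta(\sqrt D)$. If all activation probabilities are within such a factor, it is $\exp\Theta(D)$. For one uniform commutative rule on a ring of $n$ cells, these times are $\exp\Theta(\sqrt n)$ and $\exp\Theta(n)$, while the synchronous automaton needs $\exp\Theta(n^2)$ steps.**

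## I. Introduction

A cellular automaton is a network of simple cells governed by a local rule. A learning automaton chooses actions at random and shifts probability toward those that are rewarded. A cellular learning automaton (CLA) places a learning automaton in each cell and lets the local rule hand out the rewards [2]. In the asynchronous CLA (ACLA) of Beigy and Meybodi [1], cell $i$ is activated at each step with probability $\rho_i$, and it keeps its last action while inactive.

The main theorem of [1] states that an ACLA with a uniform commutative rule converges to a compatible configuration when the learning parameter $a$ is small enough. The conclusion of that paper describes the limit as having maximum average reward. No rate is given, and the activation probabilities do not appear in the limiting differential equation. This leaves open how fast the maximum can be reached, and whether asynchrony helps or hurts.

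In this paper we study these questions for rules that reward agreement. The goal is then consensus, in which all cells settle on the same action. For one uniform commutative rule on a ring of $n$ cells, started unbiased, we obtain the following. Here $K$ is any sufficiently large constant, and $a$ and $\rho$ are chosen optimally within each class.

| Activation probabilities allowed | Steps to reach maximum average reward |
|---|---|
| All equal to 1 | $\exp\Theta(n^2)$ |
| All within a factor $K$ | $\exp\Theta(n)$ |
| Neighbors within a factor $K$ | $\exp\Theta(\sqrt n)$ |

The last two lines hold for agreement rules on every connected graph of bounded degree, with the diameter $D$ in place of $n$. They come from a single trade-off. If $\kappa$ is the ratio of the largest to the smallest activation probability, a common choice can spread over a distance of order at most $\log(1/a)\log(2\kappa)$. A run takes at least of order $\kappa/a$ steps, and balancing the two logarithms gives $\sqrt D$. Our lower bounds do not cover unbounded ratios between neighboring cells.

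The analyses in [1]–[3] fix the system and let $a\to0$. Panageas and Piliouras [4] compute regions of attraction of the limiting equation for coordination games on stars. Realpe-Gomez et al. [5] study escape times from interior equilibria under noisy learning. Montanari and Saberi [6] bound coordination times for noisy best response, in which no choice is final. Anagnostides et al. [7] prove exponential lower bounds for deterministic learning in specially built potential games. We know of no earlier bound for reward–inaction learning that is tight after optimizing the activation probabilities.

Two ideas come from physics. That a slowly advancing front suppresses defects is the inhomogeneous Kibble–Zurek mechanism, reviewed in [8]. That escape from an unstable state creates domains whose length is the square root of a logarithm was proved for a particle system in [9]. Our synchronous analysis follows the same outline. The main new step is the lower bound for arbitrary locally comparable activation probabilities.

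Section II defines the model. Section III proves the lower bound and the matching construction. Section IV treats the synchronous CLA with a commutative rule. Section V derives the optimal times, and Section VI concludes.

## II. Asynchronous Cellular Learning Automata with Agreement Rules

The $n\ge2$ cells are the vertices of a connected graph with diameter $D$ and degrees at most $m$. We write $j\sim i$ for adjacency. Each automaton has actions $\pm1$.

*Definition 1:* An *agreement rule* of strength $\gamma>0$ gives cell $i$, when it plays $s$ and its neighbors play $x=(x_j)_{j\sim i}$, the reinforcement
$$\mathcal F^i(s,x)=B_i(x)+\gamma s\sum_{j\sim i}x_j\in[\tfrac12,1],$$
where $B_i(-x)=B_i(x)$ and $\mathcal F^i(+1,x)$ is nondecreasing in $x$.

It follows that $\gamma\le1/4$ and that $\mathcal F^i(-1,x)=\mathcal F^i(+1,-x)$ is nonincreasing. One example, on any graph, is $B_i=3/4$ and $\gamma=1/(4m)$. Another is the *unanimity rule* on a ring, which pays $1$ if the three actions in the neighborhood are equal and $1/2$ otherwise:
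$$\mathcal F(s,x_1,x_2)=(5+sx_1+sx_2+x_1x_2)/8.\tag{1}$$
This rule is uniform and commutative. In both examples the total average reward is maximal exactly when all cells play the same action with probability one.

Let $p_i$ and $q_i$ be the probabilities of $+1$ and $-1$ in cell $i$, and let $u_i=p_i-q_i$. Take independent variables $\chi_i(k)$, Bernoulli with mean $\rho_i\in(0,1]$, and $U_i(k)$, uniform on $(-1,1)$. Initially $u_i(0)=0$ and $s_i(0)=\operatorname{sgn}U_i(0)$.

At step $k\ge1$, a cell with $\chi_i(k)=1$ chooses $s_i(k)=\operatorname{sgn}(u_i(k-1)+U_i(k))$. The other cells keep their actions. Let $\beta_i(k)$ be the value of the rule at $s(k)$. The $L_{R-I}$ update for real-valued reinforcement [3] is
$$u_i(k)=u_i(k-1)+a\chi_i(k)\beta_i(k)\,[s_i(k)-u_i(k-1)],\qquad 0<a<1.\tag{2}$$
The pair $X=(u,s)$ is a Markov chain. Given the past and the actions $x$ of the neighbors at the next step, the mean increment of $u_i$ is
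$$\gamma a\rho_i(1-u_i^2)\sum_{j\sim i}x_j.\tag{3}$$

### A. Definitions and Notations

*Definition 2:* The vector $\rho$ is *$K$-balanced* if $\rho_i\le K\rho_j$ whenever $i\sim j$. Its *spread* is $\kappa=\max_i\rho_i/\min_i\rho_i$.

*Definition 3:* The *consensus time* $T^*$ is the first step from which all cells hold one common action forever. It is $\infty$ if there is no such step.

Almost surely, $T^*<\infty$ if and only if $u(k)$ converges to $\pm(1,\dots,1)$.

We put $L=\log(e/a)$ and $\Delta Y=Y(k+1)-Y(k)$. Positive constants $c,C$ may change between occurrences. They depend only on $m,\gamma,K$ and, where it appears, the error probability $\varepsilon$. The symbol $o(1)$ refers to $a\to0$, uniformly in everything else. In Lemmas 3–7, $a$ is sufficiently small. "Increasing" means coordinatewise nondecreasing.

We use the Berry–Esseen theorem and the following two inequalities.

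- *Harris* [10]: bounded increasing functions of independent real variables have nonnegative covariance.
- *Freedman* [11]: if a martingale $M$ starts at $0$, has increments of modulus at most $B$, and has total conditional variance at most $V$, then $\Pr(|M|\ge x)\le2\exp(-x^2/(2V+2Bx))$.

For two copies $X'\ge X$ of the chain, write
$$\delta_i=u_i'-u_i,\qquad \sigma_i=(s_i'-s_i)/2,\qquad H_i=\sum_{j\sim i}\sigma_j .$$

*Lemma 1:* (a) If two copies have the same $\chi$, and $U'\ge U$ and $X'(0)\ge X(0)$, then $X'\ge X$ at all steps and $\delta_i(k)\ge(1-a\chi_i(k))\delta_i(k-1)$.

(b) For the unbiased start, if $f$ and $g$ are increasing functions of $(X(0),\dots,X(k))$ and $f$ is odd, then $\mathrm E[fg]\ge0$.

*Proof:* (a) By induction the actions are ordered. If an activated cell plays $+1$ in both copies, then $\beta'\ge\beta$. If it plays $-1$ in both, then $\beta'\le\beta$. In either case (2) leaves a difference of at least $(1-a\beta)\delta_i$. If the actions differ, the difference increases.

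(b) Given $\chi$, the trajectory is an increasing and almost surely odd function of $U$, and it takes finitely many values. Hence $\mathrm E[f\mid\chi]=0$, and Harris's inequality gives $\mathrm E[fg\mid\chi]\ge0$. ■

The next estimate is the familiar reason why $L_{R-I}$ can lose an action for good; see [12].

*Lemma 2:* Let $q_i=q$ at a stopping time, and number the later activations of cell $i$ by $r=0,1,\dots$. If $U_i>-1+2q(1-a/2)^r$ at each of them, the cell chooses $+1$ at all of them, whatever its neighbors do. This condition has conditional probability
$$\prod_{r\ge0}\bigl(1-q(1-a/2)^r\bigr)\ge1-2q/a.$$

*Proof:* The cell chooses $+1$ when $U_i>-1+2q_i$. Each such choice multiplies $q_i$ by at most $1-a/2$. ■

## III. Behavior of Asynchronous Cellular Learning Automata

### A. The Lower Bound

We show that, with constant probability, one of any two adjacent cells makes a final decision within $O(L/a)$ of its own activations. Around a locally fastest cell, information travels only a distance $O(L)$ in that time. The first lemma says that no surroundings can keep a pair of cells undecided.

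*Lemma 3:* Let $i\sim j$ and $1/K\le\rho_i/\rho_j\le K$. The other activation probabilities are arbitrary. There are $\epsilon_0,c_0,C_0>0$, depending only on $m,\gamma,K$, such that from every initial state, with $N=\lceil C_0L/(a\rho_i)\rceil$,
$$\theta:=\frac1N\sum_{k<N}\Pr\bigl(\max(|u_i(k)|,|u_j(k)|)>\epsilon_0\bigr)\ge c_0 .$$

*Proof:* Put $\eta=a^{2/3}$. Run a second copy from the same state and with the same variables, except that at activations of $i$ the variable $U_i'\ge U_i$ has density $(1+\eta x)/2$. The likelihood ratio over $N$ steps has second moment $(1+\rho_i\eta^2/3)^N=1+o(1)$. So the laws of the copies are at total variation distance $o(1)$.

Let $W=\eta+\delta_i+\delta_j\in[\eta,5]$ and $\epsilon_0\le1/4$. Call step $k$ *central* if $|u_i|,|u_j|,|u_i'|,|u_j'|\le2\epsilon_0$, and *very central* if they are at most $\epsilon_0$. The constants $c,C$ below do not depend on $\epsilon_0$ or $C_0$.

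Let $k$ be central and $l\in\{i,j\}$. Condition on the past and on the actions of the neighbors of $l$ at step $k+1$, in both copies. The change of density raises the probability of $+1$ in cell $i$ by $\eta(1-u_i'^2)/4$. Playing $+1$ instead of $-1$ raises the increment by at least $a$. Together with (3), this gives
$$\mathrm E\,\Delta\delta_l\ge a\rho_l\bigl[\gamma H_l(k+1)-C\epsilon_0\delta_l+\tfrac\eta8\mathbf 1_{l=i}\bigr].$$
Always $|\Delta\delta_l|\le4a$. If the two choices of $l$ agree and $H_l(k+1)=0$, then $|\Delta\delta_l|\le a\delta_l$. The choices differ with probability at most $W$. Hence
$$\mathrm E(\Delta\delta_l)^2\le Ca^2\rho_l\,[W+H_l(k+1)].$$
Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $a/W\le a^{1/3}$. At a central step, given the past,
$$\mathrm E\,\Delta\log W\ge a\rho_i\Bigl[c\,\frac{\eta+\mathrm E(\sigma_i+\sigma_j)(k+1)}{W(k)}-C\epsilon_0-o(1)\Bigr].\tag{4}$$
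At any other step, Lemma 1(a) gives $\mathrm E\,\Delta\log W\ge-Ca\rho_i$.

It remains to account for held actions. Let $h=\lceil2/\min(\rho_i,\rho_j)\rceil$ and suppose that $k-h$ is very central. With probability at least $1/2$, both cells are activated during steps $k-h+1,\dots,k+1$, at most $40K$ times in total. Given such a pattern, $k$ is central and $W(k)\le2W(k-h)$. By Lemma 1(a), the last choices of $l$ in the two copies differ with probability at least $\delta_l(k-h)/4$. Therefore
$$\mathrm E\Bigl[\mathbf 1_{k\text{ central}}\frac{\eta+(\sigma_i+\sigma_j)(k+1)}{W(k)}\Bigr]\ge\frac1{16}\Pr(k-h\text{ very central}).$$
The expected fraction of very central steps is at least $1-2\theta-o(1)$, and $h/N=o(1)$. Summing over $k<N$ yields
$$L\ge\log(5/\eta)\ge a\rho_iN\,[c-C\theta-C\epsilon_0-o(1)].$$
Since $a\rho_iN\ge C_0L$, it suffices to take $\epsilon_0$ small and $C_0$ large. ■

A moderate bias could still be reversed by the surrounding cells. Lemma 1(b) lets us discard their influence, because on average it has the right sign.

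*Lemma 4:* Let $i,j$ be as in Lemma 3, with the unbiased start. There are $c_1,C_1>0$ such that, with probability at least $c_1$, $\min(q_i,q_j)\le a/4$ at some step $k\le N=\lceil C_1L/(a\rho_i)\rceil$.

*Proof:* Let $\pi$ be the probability that $\min(p_i,q_i,p_j,q_j)\le a/4$ at some step $k\le N$. By symmetry it suffices to bound $\pi$ below.

Put $y_l=\frac12\log(p_l/q_l)$, so that $u_l=\tanh y_l$. Given that $i$ is activated and its neighbors play $x$, the mean increment of $y_i$ is
$$g(u_i,x)=\tfrac12[\varphi(p_i,b_+)-\varphi(q_i,b_-)],\qquad\varphi(p,b)=p\log(1+b/p).$$
Here $\beta_\pm=\mathcal F^i(\pm1,x)$ and $b_\pm=a\beta_\pm/(1-a\beta_\pm)\in[a/2,2a]$. The mean absolute increment is at most $2a$. Let $\psi=\min(1,4p_i/a,4q_i/a)$. We claim that
$$g(u_i,x)-\tfrac{\gamma a}{9}\,\psi(u_i)\,x_j\quad\text{is increasing in }(u_i,x).\tag{5}$$

For the variable $u_i$, note that $\partial_p\varphi=\log(1+b/p)-b/(p+b)$ is nonnegative, and exceeds $2/5$ when $p\le a/4$. So $\partial g/\partial p_i\ge1/5$ wherever $\psi$ is not constant. There the subtracted term has derivative of modulus $4\gamma/9<1/5$.

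Next, raising one coordinate of $x$ raises $\beta_+$ and lowers $\beta_-$, by nonnegative amounts whose sum is $4\gamma$. We have $db/d\beta\ge a$, and $\partial_b\varphi=p/(p+b)\ge\psi/9$ at both $p=p_i$ and $p=q_i$. So $g$ rises by at least $2\gamma a\psi/9$. This proves (5).

Let $z=y_i+y_j$ and $f=\tanh z$, which is odd and increasing. By (5) and Lemma 1(b),
$$\mathrm E[f(k)\Delta y_i]\ge\tfrac{\gamma a\rho_i}{9}\bigl(\mathrm E[f(k)s_j(k+1)]-\pi\bigr).\tag{6}$$
Let $h=\lceil a^{-1/2}/\rho_i\rceil$ and $k\ge h$. Between steps $k-h$ and $k+1$, the expected total variations of $f$ and $u_j$ are $O(\sqrt a)$, and $j$ is activated with probability $1-o(1)$. Conditioning at step $k-h$ therefore gives
$$\mathrm E[f(k)s_j(k+1)]=\mathrm E[f(k)u_j(k)]+o(1).$$
The same statements hold with $i$ and $j$ exchanged.

By Lemma 1(b), $\mathrm E[fu_i]$, $\mathrm E[fu_j]$ and $\mathrm E[u_iu_j]$ are nonnegative. Moreover,
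$$\mathrm E[f\cdot(u_i+u_j)]=\mathrm E\frac{(u_i+u_j)^2}{1+u_iu_j}\ge\tfrac12\mathrm E[u_i^2+u_j^2].$$
Convexity gives $\Delta\log\cosh z\ge f\Delta z$. Sum (6) and its counterpart over $k<N$, and apply Lemma 3 to consecutive blocks of steps. For $C_1\ge3C_0$ we obtain
$$\mathrm E|z(N)|\ge\mathrm E\log\cosh z(N)\ge a\rho_iN\,[c-C\pi-o(1)],$$
with $c,C$ independent of $C_1$.

On the other hand, $|z(N)|\le2L$ outside an event of probability $\pi$. After $A$ activations, $\min(p_l,q_l)\ge(1-a)^A/2$, so $|y_l|\le1+aA$. Thus $\mathrm Ez(N)^2\le C(a\rho_iN)^2$, and by Cauchy–Schwarz
$$\mathrm E|z(N)|\le2L+Ca\rho_iN\sqrt\pi .$$
Hence $c-C\sqrt\pi-o(1)\le2/C_1$. Taking $C_1$ large proves the lemma. ■

*Theorem 1:* For every $m,\gamma,K$ and $\varepsilon>0$ there is a $C$ with the following property. For every agreement rule of strength $\gamma$, every $a\in(0,1)$ and every $K$-balanced $\rho$ of spread $\kappa$,
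$$D\ge CL\log(2\kappa)\quad\Longrightarrow\quad\Pr(T^*<\infty)\le\varepsilon .$$

*Proof:* First let $a\ge a_0$, for any fixed $a_0>0$. Lemma 2 at step $0$ gives independent events, one per cell, each of probability at least $c(a_0)>0$, that force the cell to end at $+1$. The same holds for $-1$. So
$$\Pr(T^*<\infty)\le2(1-c(a_0))^n,\tag{7}$$
which suffices because $n>D\ge C\log2$. We may therefore assume that $a$ is small.

Fix $M$ with $2(1-c_1/4)^M\le\varepsilon/2$, and let $R=\lceil C_2L\rceil$ with $C_2$ chosen below. For $C$ large there are $M$ cells at mutual distances greater than $2R\log_2(2\kappa)$. From each, move repeatedly to a cell within distance $R$ whose activation probability is more than twice as large, as long as one exists. There are at most $\log_2\kappa$ moves. We obtain $M$ disjoint balls of radius $R$. In each, all activation probabilities are at most twice that of the center.

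Consider one ball, with center $i$. Choose $j\sim i$ and take $N$ from Lemma 4. Let $X'\ge X$ use the same variables inside the ball, with $u'=s'=1$ outside it. Let $A_r(k)$ be the maximum of $\mathrm E\delta_l(t)$ over $t\le k$ and over cells $l$ within distance $r$ of $i$.

For such a cell and $r\le R$, conditioning on its last activation gives $\mathrm E\sigma_l(k+1)\le A_r(k)$. The difference $\delta_l$ can increase only at an activation where $\sigma_l+H_l>0$, and then by at most $4a$. Thus, for $r<R$,
$$A_r(k)\le Ca\rho_i\sum_{t<k}A_{r+1}(t),\qquad A_R\le2 .$$
Iterating, $A_2(N)\le2(Ca\rho_iN)^{R-2}/(R-2)!\le a^3$ for $C_2$ large. So, except with probability $C\rho_iNa^3\le a$, all cells within distance $2$ of $i$ make the same choices in both copies up to step $N$. In that case $u_i$ and $u_j$ also agree in the two copies up to step $N$.

Let $E$ be the event that in $X'$ one of $q'_i,q'_j$ falls to $a/4$ or below by step $N$, and that the first cell to do so then satisfies the condition of Lemma 2. By Lemmas 2 and 4, $\Pr(E)\ge(c_1-a)/2\ge c_1/4$. This event depends only on the variables in the ball, so the $M$ events are independent.

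If $E$ holds and the copies agree as above, a cell of the true process ends at $+1$. Hence some cell ends at $+1$ with probability at least $1-(1-c_1/4)^M-Ma$. The same holds for $-1$. For small $a$, both occur with probability at least $1-\varepsilon$. ■

### B. The Comparison Property

In this subsection $\rho$ is $K$-balanced, $\min_i\rho_i\ge a$ and $\log n\le L^3$. We use the time scale $\tau=\gamma ak$ and put $\zeta=a^{0.48}$. Lemmas 6 and 7 also hold with all signs reversed.

*Lemma 5:* On an event $\mathcal E$ of probability $1-o(1)$, for all $i$ and all $k<k'\le a^{-3}$,
$$\Bigl|u_i(k')-u_i(k)-\gamma a\rho_i\sum_{t=k}^{k'-1}(1-u_i(t)^2)\sum_{j\sim i}u_j(t)\Bigr|\le a^{0.49}\,[1+a\rho_i(k'-k)].$$

*Proof:* We remove the held actions with a perturbed test function, as in [13]. Let
$$\tilde u_i=u_i+\gamma a(1-u_i^2)\sum_{j\sim i}\rho_i(\rho_j^{-1}-1)s_j .$$
Given the past, $\mathrm E\Delta s_j=\rho_j(u_j-s_j)$ and $\mathrm E|\Delta u_i|\le a\rho_i(1-u_i^2)$. With (3), this gives
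$$\mathrm E\,\Delta\tilde u_i=\gamma a\rho_i(1-u_i^2)\Bigl[\sum_{j\sim i}u_j+O(a)\Bigr].\tag{8}$$
Also $\tilde u_i-u_i=O(a)$. The increments of $\tilde u_i$ are $O(a)$, and they are nonzero with probability $O(\rho_i)$.

By Freedman's inequality, the error on an interval of at most $\lceil1/(a\rho_i)\rceil$ steps exceeds $a^{0.49}$ with probability at most $2\exp(-ca^{-0.02})$. Take a union bound over cells and intervals, and split longer intervals into such pieces. ■

*Definition 4:* A *barrier* is a family of $O(1)$-Lipschitz functions $w_i(\tau)\in[-1,1]$ on a time interval such that, at almost every $\tau$ with $w_i(\tau)>-1$,
$$\dot w_i\le\rho_i\Bigl[(1-w_i^2)\sum_{j\sim i}w_j-\zeta\Bigr].$$

*Lemma 6:* On $\mathcal E$, if $u\ge w$ at some step for a barrier $w$, then $u\ge w-\zeta$ at all later steps $k\le a^{-3}$ in the interval of the barrier.

*Proof:* Put $\epsilon=a^{0.49}$. Suppose that $k'$ is the first later step at which $u_i<w_i-3\epsilon$ for some $i$. Let $k<k'$ be the last step with $u_i\ge w_i-\epsilon$.

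From step $k+1$ to step $k'$ we have $w_i>-1$, also between steps, since $a=o(\epsilon)$. At the steps strictly between $k$ and $k'$ we have $|u_i-w_i|\le3\epsilon$ and $u_j\ge w_j-3\epsilon$ for all $j$. So at each such step the drift in Lemma 5 exceeds the increment of $w_i$ by at least $\gamma a\rho_i(\zeta-C\epsilon)\ge a\rho_i\epsilon$.

Lemma 5 then gives $u_i-w_i\ge-2\epsilon-O(a)$ at step $k'$, a contradiction. Finally, $3\epsilon\le\zeta$. ■

*Lemma 7:* Fix a step $k_0$ and let $N_i=\lceil L^4/(a\rho_i)\rceil$. With probability $1-o(1)$, the following holds for every $i$. If $u\ge1/5$ at $i$ and at its neighbors throughout $[k_0,k_0+N_i]$, then $s_i(k)=+1$ for all $k\ge k_0+2N_i$.

*Proof:* We have $1-\tilde u_i=2q_i(1+O(a))$. While the hypothesis holds, (8) multiplies the mean of this quantity by at most $1-ca\rho_i$ at each step. So the expectation of $q_i(k_0+N_i)$, restricted to the hypothesis, is at most $Ce^{-cL^4}$.

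By Lemma 2, the hypothesis and a later choice of $-1$ occur together with probability at most $Ca^{-1}e^{-cL^4}$. The cell stays inactive for the next $N_i$ steps with probability at most $e^{-L^4}$. Sum over the at most $e^{L^3}$ cells. ■

### C. Convergence Results

We now match Theorem 1. One fast edge chooses the action. The activation probabilities decay slowly away from it, so that its choice reaches each cell before local noise has grown.

*Theorem 2:* For every $m,\gamma$ and $\varepsilon>0$ there are $K_0,c,a_0>0$ with the following property. For every agreement rule of strength $\gamma$, if
$$a\le a_0,\qquad K_0^2\le\bar\kappa\le1/a,\qquad D\le cL\log\bar\kappa,$$
then some $K_0$-balanced $\rho$ of spread at most $\bar\kappa$ gives $\Pr(T^*\le a^{-3})\ge1-\varepsilon$.

*Proof:* Choose an edge $\{o,o'\}$ and call its ends the roots. Give them activation probability $1$. Give each cell at distance $d\ge1$ from the roots the probability
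$$r_d=K_0^{-1}e^{-(d-1)/\ell},\qquad\ell=c_2L.\tag{9}$$
The constants $K_0\ge e$ and $c_2$ are fixed below, and $\ell\ge1$ for small $a$. With $c=c_2/2$, this vector is $K_0$-balanced and has spread at most $K_0e^{D/\ell}\le\bar\kappa$. Also $\min\rho_i\ge a$ and $\log n=O(L^2)$, so Lemmas 5–7 apply.

*Step 1: the roots choose a sign.* Apply Lemma 3 to the roots, whose ratio is $1$, on consecutive blocks. Each block has conditional probability at least $c_0$ of containing a step where a root has $|u|>\epsilon_0$. So this happens by time $\tau=C_3L$ with probability at least $1-\varepsilon/2$, where $C_3$ does not depend on $K_0$. We work on this event and on $\mathcal E$. Set
$$\mu=\frac1{100(C_3+1)},\qquad K_0=\frac{100m^2}{\mu},\qquad\vartheta(\tau)=a^{0.45}e^{\mu\tau},\qquad\nu=a^{0.4}.$$
Then $\vartheta\le\nu$ up to time $(C_3+1)L$. Let $\tau_0\le C_3L$ be the first time at which $\max_i|u_i|\ge\vartheta$. Up to $\tau_0$, Lemma 5 gives, for every cell other than the roots,
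$$|u_j|\le\frac{m\vartheta}{K_0\mu}+O(La^{0.49})\le\frac{\vartheta}{50m}.$$

Before $\tau_0$, the drift of $v=u_o-u_{o'}$ per unit of $\tau$ is therefore within $\vartheta/20$ of $-v$. It points toward zero whenever $|v|\ge\vartheta/4$. Applying Lemma 5 from the last time with $|v|\le\vartheta/4$ shows that $|v(\tau_0)|\le\vartheta(\tau_0)/2$. So at $\tau_0$ the roots have the same sign, say positive, and both are at least $\vartheta(\tau_0)/2$.

*Step 2: the choice is amplified.* From time $\tau_0$, let $w=g:=\frac12\vartheta(\tau_0)e^{(\tau-\tau_0)/2}$ at the roots and $w=-\vartheta/(50m)$ elsewhere. Stop when $g=1/2$, which takes time at most $L$.

This is a barrier. At a root, $g\ge\vartheta/2$ gives $(1-g^2)(g-\vartheta/50)-\zeta\ge g/2$. Elsewhere the required inequality follows from $(\vartheta/50+\zeta)/K_0\le\mu\vartheta/(50m)$. By Lemma 6 we reach a step with $u\ge1/2-\nu$ at the roots and $u\ge-\nu$ elsewhere. We now count $\tau$ from this step.

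*Step 3: the choice spreads.* Let $E_t$ be independent exponential variables of mean $1$. Put $P_0=1/2$ and
$$P_d(\tau)=\tfrac12\Pr\Bigl(\sum_{t=1}^d2E_t/r_t\le\tau\Bigr)=\tfrac12\Pr\Bigl(2\sum_{t=0}^{d-1}e^{-t/\ell}E_t\le r_d\tau\Bigr).$$
Then $P_d\le P_{d-1}$ and $\dot P_d=\frac{r_d}2(P_{d-1}-P_d)$. We claim that
$$P_d\ge\tfrac14\ \text{ if }r_d\tau\ge8\ell,\qquad P_d\ge e^{-C_4\ell}\ \text{ if }r_d\tau\ge\frac{\ell}{16m},\tag{10}$$
where $C_4$ depends only on $m$.

The first bound is Markov's inequality, since $\sum_te^{-t/\ell}\le2\ell$. For the second, let $A=\log(256m)$. With probability at least $1/2$, the terms $e^{-t/\ell}E_t$ with $t\ge A\ell$ sum to at most $\ell/(64m)$. There are at most $2A\ell$ other terms. With probability $e^{-O(\ell)}$ each of them is at most $1/(128mA)$, and then they too sum to at most $\ell/(64m)$. This proves (10).

Put $Q_0=\nu$ and $Q_d=\nu\exp(\min(4mr_d\tau,\ell/4))$ for $d\ge1$. Then $Q_{d\pm1}\le2Q_d$ for $d\ge1$, because $\frac\ell4(e^{1/\ell}-1)\le\frac12$. Choose $c_2=0.3/(C_4+1)$. For small $a$ this ensures
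$$\zeta\le Q_d\le e^{-C_4\ell}/(16m).$$

We claim that $w=P_d-Q_d$ at distance $d$ is a barrier. At a root, $w$ is constant and the sum over its neighbors is at least $1/2-o(1)$. A cell at distance $d\ge1$ has a neighbor at distance $d-1$, and $|w|\le1/2$. Hence
$$(1-w_i^2)\sum_{j\sim i}w_j-\zeta\ge\tfrac34P_{d-1}-3mQ_d .$$
If $4mr_d\tau<\ell/4$, then $\dot w_i/r_d\le\frac12P_{d-1}-4mQ_d$, which is smaller. If $4mr_d\tau>\ell/4$, then $\dot w_i/r_d\le\frac12P_{d-1}$, and (10) gives $3mQ_d\le P_d/4\le P_{d-1}/4$. This proves the claim.

By Step 2, $u\ge w$ initially. Since $r_d\ge a$, Lemma 6 and (10) give $u_i(k)\ge1/5$ for all $i$ and all $k\in[a^{-5/2},a^{-3}]$. Lemma 7 with $k_0=\lceil a^{-5/2}\rceil$ completes the proof. ■

## IV. Synchronous Cellular Learning Automata Using a Commutative Rule

When all cells are equally fast, noise grows everywhere at once. On the ring this reduces the range of agreement from $L$ to $\sqrt L$.

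*Theorem 3:* Consider the unanimity rule on a ring of $n\ge5$ cells, with all $\rho_i=1$. For every $\varepsilon>0$ there are $c_*,C_*,a_0>0$ such that:

1. if $a\le a_0$ and $n\le c_*\sqrt L$, then $\Pr(T^*\le a^{-3})\ge1-\varepsilon$;
2. if $n\ge C_*\sqrt L$, then $\Pr(T^*<\infty)\le\varepsilon$.

*Proof:* By Theorem 1 and (7), we may assume that $a$ is small and $n\le L^2$.

*The linear phase.* Let $A$ be the adjacency matrix, $J=I+\gamma aA$ and $\lambda=1+2\gamma a=\|J\|_\infty$. Let $\xi_i(k)$ be the value of $\beta_is_i$ computed from the actions $s^0=\operatorname{sgn}U(k)$. By (1),
$$\xi_i=(5s^0_i+s^0_{i-1}+s^0_{i+1}+s^0_{i-1}s^0_is^0_{i+1})/8 .$$
The vectors $\xi(k)$ are independent and centered. By (2) and (3),
$$u_i(k+1)=(Ju(k))_i+a\xi_i(k+1)+ae_i(k+1)-\gamma a\,u_i(k)^2(Au(k))_i,$$
where $e_i$ is a bounded martingale difference. Its conditional variance is $O(\|u(k)\|_\infty)$, since $s_j\ne s_j^0$ has probability $|u_j|/2$.

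Put $\alpha(k)=\sqrt a\,\lambda^k$. Let $k_1\asymp L/a$ be the first step with $\alpha(k_1)\ge L^{-10}$, and write $\alpha=\alpha(k_1)$. By Freedman's inequality and a union bound, with probability $1-o(1)$,
$$\Bigl\|a\sum_{t\le k}J^{k-t}(\xi+e)(t)\Bigr\|_\infty\le L\alpha(k)\qquad\text{for all }k\le k_1 .$$
By induction, the cubic terms then contribute $O(L^3\alpha(k)^3)$ to $u(k)$, and $\|u(k)\|_\infty\le2L\alpha(k)=O(L^{-9})$. The contribution of $e$ to $u_i(k_1)$, stopped if this bound fails, has variance $O(L^{-9}\alpha^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\|u(k_1)-v\|_\infty\le\alpha L^{-2},\qquad v=a\sum_{t\le k_1}J^{k_1-t}\xi(t).\tag{11}$$

For $\omega\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$, the coefficient of $v$ in the orthonormal Fourier basis has variance
$$S(\omega)=a^2\,\frac{(5+2\cos\omega)^2+1}{64}\sum_{t<k_1}(1+2\gamma a\cos\omega)^{2t}.$$
Sum the geometric series for $|\omega|\le\pi/3$, and use its monotonicity in $|\omega|$ for the rest. This gives
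$$S(\omega)\le C\alpha^2e^{-cL\omega^2}\ \text{ for all }\omega,\qquad S(\omega)\ge c\alpha^2\ \text{ for }|\omega|\le L^{-1/2}.\tag{12}$$
In particular, the spatial mean $\bar v$ has variance of order $\alpha^2/n$, and each $v_i$ has at least this variance. Both are sums of independent terms of size $O(\sqrt a\,\alpha)$. By the Berry–Esseen theorem they are asymptotically normal.

*Part 1.* By (12),
$$\mathrm E\max_i|v_i-\bar v|\le\sum_{\omega\ne0}\sqrt{S(\omega)/n}\le\frac{C\alpha}{\sqrt n}\sum_{t\ge1}e^{-cLt^2/n^2}.$$
For small $c_*$ this is an arbitrarily small multiple of the standard deviation of $\bar v$. So with probability at least $1-\varepsilon/2$, all $u_i(k_1)$ have the same sign, say positive, and are at least $L^{-11}$.

Count $\tau$ from step $k_1$. Let $\dot g=g(1-g^2)$ with $g(0)=L^{-11}$, and hold $g$ constant once it reaches $0.95$. This takes time $O(\log L)$. The functions $w_i=g$ form a barrier. Lemmas 6 and 7, with $k_0=\lceil L^2/a\rceil$, prove Part 1.

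*Part 2.* Now (12) gives $\bar\sigma^2:=\operatorname{Var}v_i\asymp\alpha^2/\sqrt L$ and $\operatorname{Var}(v_i-v_{i+1})\le C\bar\sigma^2/L$. Let $\epsilon=\varepsilon/4$. The following three events hold with the stated probabilities.

- At least half of the cells have $|v_i|>\epsilon\bar\sigma$. This has probability at least $1-2\epsilon-o(1)$, by asymptotic normality and Markov's inequality.
- We have $|\bar v|\le\epsilon\bar\sigma/4$. For large $C_*$ this has probability at least $1-\epsilon$, by Chebyshev's inequality.
- We have $\max_i|v_i-v_{i+1}|\le\bar\sigma L^{-0.4}$. This has probability $1-o(1)$, by Freedman's inequality.

The first two events imply $\max_iv_i\ge\epsilon\bar\sigma/8$ and $\min_iv_i\le-\epsilon\bar\sigma/8$. With the third and (11), there is an interval of radius $R=\lfloor L^{1/4}\rfloor$ on which $u(k_1)\ge L^{-11}$, and another on which $u(k_1)\le-L^{-11}$. We show that, outside an event of probability $o(1)$, their centers end at opposite actions. Consider the first interval and call its center $0$.

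Let $b_i=2e^{10\tau}(e^{i-R}+e^{-i-R})$. Put $w_i=\max(-1,g-b_i)$ for $|i|\le R$, and $w_i=-1$ elsewhere. Where $w_i>-1$ we have $|i|<R$ and
$$(1-w_i^2)(w_{i-1}+w_{i+1})\ge2g(1-g^2)-10b_i .$$
So $w$ is a barrier. After time $O(\log L)$ we have $g=0.95$ and $b_0,b_{\pm1}=o(1)$. Hence $u_{-1},u_0,u_1\ge0.9$.

Restart the clock. Let $y=e^{-\tau}/10+\sqrt\zeta$, and let $\dot x=y+\zeta$ with $x(0)=1/10$. Put $w_0=1-y$, $w_{\pm1}=1-x$, and $w_i=-1$ elsewhere. For $\tau\le L^5$ we have $x\le1/4$. The quantity $(1-w_i^2)\sum_{j\sim i}w_j$ is then at least $-y$ for $i=\pm1$ and at least $2y$ for $i=0$. So this is a barrier as well.

By Lemmas 6 and 7, with $k_0=\lceil L^2/a\rceil$, cell $0$ ends at $+1$. Likewise the center of the other interval ends at $-1$. ■

## V. Optimal Convergence Times

For a class $\mathcal C$ of activation vectors, let $T(\mathcal C)$ be the least integer $T$ such that $\Pr(T^*\le T)\ge1/2$ for some $a\in(0,1)$ and some $\rho\in\mathcal C$.

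*Theorem 4:* Fix $m$, $\gamma$, and $K\ge K_0^2$, where $K_0$ is given by Theorem 2 for $\varepsilon=1/2$. For agreement rules of strength $\gamma$ on connected graphs of degree at most $m$, as $D\to\infty$,
$$\log T(K\text{-balanced})=\Theta(\sqrt D),\qquad\log T(\text{spread}\le K)=\Theta(D).$$
The two lower bounds hold for every fixed $K\ge1$. For the unanimity rule on a ring, as $n\to\infty$,
$$\log T(\text{synchronous})=\Theta(n^2).$$

*Proof:* Suppose that $\Pr(T^*\le T)\ge1/2$. For large $D$, (7) forces $a\le1/1000$. The slowest cell has $\rho_i\le1/\kappa$, so $\mathrm E|u_i(T)|\le2aT/\kappa$.

If $T\le\kappa/(16a)$, then $|u_i(T)|\le1/2$ with probability at least $3/4$. In that case the next twenty choices of the cell are all equal with probability at most $0.8^{19}<1/8$. This would give $\Pr(T^*\le T)\le3/8$. Therefore $T>\kappa/(16a)$, and
$$\log T\ge L+\log(2\kappa)-5\ge2\sqrt{L\log(2\kappa)}-5 .$$
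Theorem 1 gives $L\log(2\kappa)\ge cD$, which proves the first two lower bounds. Theorem 3 gives $L\ge cn^2$, which proves the third.

For the upper bounds, apply Theorem 2 with $L=C\sqrt D$ and $\bar\kappa=1/a$, then Theorem 2 with $L=CD$ and $\bar\kappa=K_0^2$, and finally Theorem 3 with $L=Cn^2$. In each case $\log T\le3L$. ■

For example, the activation probabilities in the experiments of [1] lie between $0.1$ and $0.8$. With any such vector and any learning parameter, the unanimity rule on a ring needs $\exp\Omega(n)$ steps. The profile (9) needs only $\exp O(\sqrt n)$ steps, although away from the roots its neighboring probabilities differ by a factor of only $1+O(n^{-1/2})$.

## VI. Conclusions

With locally comparable activation probabilities, the convergence claims of [1] cannot be strengthened to reaching the maximum average reward in polynomial time. This is so even for a two-action uniform commutative rule on a ring, where $\exp\Theta(\sqrt n)$ steps are necessary and sufficient. Asynchrony nevertheless helps greatly, since the synchronous CLA needs $\exp\Theta(n^2)$ steps for the same rule. Whether unbounded ratios between neighboring cells can improve on the exponent $\sqrt D$ remains open.
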